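# How large can the smoothing radius be in random search for the linear quadratic regulator?

Claude

*Autonomous unpublished manuscript*

***Abstract*— Random search for the linear quadratic regulator (LQR) descends the average of the cost over a ball of radius $r$. Although the LQR cost has a single stationary point, we show that this average can have arbitrarily suboptimal local minima. They occur for controllable continuous-time plants with four states, one input, and identity weights, at radii that are arbitrarily small fractions of the distance to instability. We then determine how large $r$ can be. Consider a normalized plant with $m$ inputs, identity weights, and optimal cost $f^\star$. If $r\le c/(m(\sqrt{f^\star}+a-f^\star))$ for an absolute constant $c$, then the averaged cost has at most one stationary point among the gains of cost at most $a$, and this point is $O(r^4(f^\star)^2)$-optimal. Three-state examples show that, for a single input, neither term in the threshold nor the error bound can be improved by more than a constant factor.**

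***Index Terms*— Linear quadratic regulator, model-free control, random search, randomized smoothing, spurious local minima, stability radius.**

## I. Introduction

The LQR problem is a standard test case for model-free reinforcement learning. Its cost is a nonconvex function of the feedback gain, but it is gradient dominated on sublevel sets, and gradient descent converges from every stabilizing gain [2], [3]. Without a model, random search estimates the gradient by simulating gains at distance $r$ from the current one. As the number and length of the simulations grow, this estimate approaches the gradient of the cost averaged over a ball [6]. A large radius is desirable because the variance of the one-point estimate scales as $r^{-2}$.

Mohammadi, Soltanolkotabi, and Jovanović [1] proved that random search solves the continuous-time problem to accuracy $\epsilon$ with a radius of order $\epsilon$. Radii of order $\sqrt\epsilon$ are allowed in [3] and, in discrete time, in [4]. These works and the recent high-probability analysis [5] treat smoothing as a gradient error, which they bound using Lipschitz constants over a sublevel set. For a fixed smooth function, it is classical that symmetric perturbations make this error quadratic in $r$ [7]. Such bounds do not identify the largest admissible radius. They also leave open whether a larger radius merely displaces the minimizer or changes the landscape.

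Averaging can create extrema of general functions [8], and averages of LQR costs over several plants have received recent attention. For discrete-time domain randomization, convergence is proved in [9] when the plants differ by $O((f^\star)^{-11/2})$. A spurious minimum of a multi-plant cost is exhibited numerically in [10]. Random search has more structure: there is only one plant, and the average is taken isotropically over the gain.

In this paper, we show that this average can nevertheless create arbitrarily bad local minima, even when all sampled gains are stabilizing and have nearly equal costs. We also give a radius below which the landscape remains benign on a given sublevel set, assuming that the control weight is a multiple of the identity. For single-input plants with identity weights, this radius and the resulting bias are optimal up to constants. To our knowledge, neither the examples nor the threshold were previously known. Our results concern the radius; we do not optimize the stepsize or the number of samples.

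Section II describes the problem and the algorithm, and Section III states the results. Section IV studies perturbations of a stabilizing gain. Section V proves convergence below the threshold, Section VI constructs the examples, and Section VII concludes.

## II. Problem formulation

Let $\dot x=Ax+Bu$, where $x(t)\in\mathbb R^n$, $u(t)\in\mathbb R^m$, and $(A,B)$ is stabilizable. The initial state is a bounded random vector with $\mathbb E[x(0)x^T(0)]=\Omega\succ0$. For $Q,R\succ0$ and $u=-Kx$, the cost is

$$f(K):=\mathbb E\int_0^\infty (x^TQx+u^TRu)\,\mathrm dt .$$

We call the plant *normalized* if

$$R=I,\qquad Q\succeq I,\qquad \Omega\succeq I,\qquad \|A\|_2\le1,\qquad \|B\|_2\le 1. \tag{1}$$

If $R$ is a multiple of the identity, (1) can be arranged by scalar rescalings of the cost, the input, the initial state, and time. In particular, dividing $A$ and $B$ by a positive number multiplies $f$ by that number. We assume (1) unless stated otherwise.

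Let $\mathcal S$ be the set of gains for which $A_K:=A-BK$ is Hurwitz. For $K\in\mathcal S$, define $X$, $P$, and $E$ by

$$A_KX+XA_K^T+\Omega=0,\qquad A_K^TP+PA_K+Q+K^TK=0,\qquad E:=K-B^TP .$$

We use the following standard facts [3], [11]. The function $f=\operatorname{trace}(P\Omega)\ge\operatorname{trace}X$ is smooth on $\mathcal S$, and its sublevel sets $\mathcal S(a):=\{K\in\mathcal S\mid f(K)\le a\}$ are compact. Its minimizer $K^\star=B^TP^\star$ is optimal among all inputs, for every initial state. A star marks quantities evaluated at $K^\star$. With $\Delta:=K-K^\star$, we have $P\succeq P^\star$ and

$$g:=f(K)-f^\star=\operatorname{trace}((P-P^\star)\Omega)=\operatorname{trace}(\Delta X\Delta^T). \tag{2}$$

At each iteration, the method of [1] draws independent matrices $U_1,\dots,U_N$ uniformly from the Frobenius sphere of radius $r$. It records the cost $\hat f_i$ of the gain $K^k+U_i$ over $[0,\tau]$, each time from a fresh initial state, and sets

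$$K^{k+1}=K^k-\alpha\,\frac{mn}{r^2N}\sum_{i=1}^N\hat f_iU_i. \tag{RS}$$

From now on, $U$ is uniform on the Frobenius *ball* of radius $r$. The averaged cost

$$\bar f_r(K):=\mathbb E\,f(K+U)$$

is smooth on the open set $\mathcal S_r$ of gains whose closed $r$-ball lies in $\mathcal S$. The limit of (RS) as $N,\tau\to\infty$ is the averaged gradient method

$$K^{k+1}=K^k-\alpha\nabla\bar f_r(K^k). \tag{AG}$$

We say that a compact set $\mathcal T\subset\mathcal S_r$ *traps* $K^0\in\mathcal T$ if $\bar f_r(K^0)<\min_{\partial\mathcal T}\bar f_r$.

*Lemma 1:* If $\mathcal T$ traps $K^0$, then its interior contains a local minimizer of $\bar f_r$. For all sufficiently small $\alpha$, the iterates of (AG) from $K^0$ stay in the interior of $\mathcal T$ and satisfy $\nabla\bar f_r(K^k)\to0$. For each such $\alpha$ and each $k$, the first $k$ iterates of (RS) converge in probability to those of (AG) as $N,\tau\to\infty$.

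*Proof:* See Appendix A. ∎

## III. Main results

Our first result shows that smoothing can destroy global convergence.

*Theorem 1:* For every $\delta\in(0,1/2)$, there are a normalized controllable plant with $n=4$, $m=1$, and $Q=\Omega=I$, a compact set $\mathcal T$, and a gain $K^0\in\mathcal T$ with the following properties.

(a) All gains within distance $1/\delta$ of $\mathcal T$ are stabilizing. Their costs exceed $f^\star/\delta$ and agree with each other up to a factor $1+\delta$.

(b) For every $r\in[\delta,1/2]$, the set $\mathcal T$ traps $K^0$, whereas $\bar f_r(K^\star)\le(1+4r^2)f^\star$.

Thus, with small steps and sufficiently many long simulations, random search stays above the cost $f^\star/\delta$ with high probability for any prescribed number of iterations. Exact gradient descent from the same gain converges to $K^\star$ [1, Theorem 2].

The next result gives a range of radii in which this cannot happen. Let

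$$d:=\sqrt{f^\star+\|Q\|_2},\qquad \ell(a):=d+a-f^\star .$$

*Theorem 2:* Consider a normalized plant, let $a>f^\star$, and suppose that

$$0<r\le\frac{1}{500\,m\,\ell(a)}. \tag{3}$$

(a) The inclusion $\mathcal S(a)\subset\mathcal S_r$ holds.

(b) The function $\bar f_r$ has a local minimizer $K_r$ with positive definite Hessian such that

$$f(K_r)-f^\star\le256\,r^4(f^\star)^2,$$

and it has no other stationary point in $\mathcal S(a)$.

(c) If $f(K^0)\le a$ and $\bar f_r(K^0)\le a$, then (AG) converges linearly to $K_r$ for all sufficiently small $\alpha$, and (RS) follows it in the sense of Lemma 1. Both conditions on $K^0$ hold if $f(K^0)\le a/2$.

Lemma 4 below gives $d\le3f^\star$, so $\ell(2f(K^0))\le4f(K^0)$. Consequently, from any $K^0\in\mathcal S$, the limit is $\epsilon$-optimal whenever

$$r\le\min\left\{\frac{1}{2000\,m\,f(K^0)},\ \frac{\epsilon^{1/4}}{4\sqrt{f^\star}}\right\}.$$

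This is the counterpart of the condition $r\le\min\{\epsilon/r_3(a),r_4(a)\}$ in [1, Theorem 1].

For $Q=I$, the quantity $\ell(a)$ is of order $\sqrt{f^\star}+a-f^\star$. Both terms are necessary, and the bias bound is attained up to a constant.

*Theorem 3:* There are absolute constants $c,C,F_0>0$ such that, for every $F\ge F_0$, each statement below holds for some normalized controllable plant with $n=3$, $m=1$, $Q=\Omega=I$, and $|f^\star-F|<1$. The plant may depend on the given $\gamma$ or $r$.

(a) Given $\gamma\ge1$ and $r=C/\gamma$, we have $\mathcal S(f^\star+\gamma)\not\subset\mathcal S_r$.

(b) For some $r\le C/\sqrt F$, the set $\mathcal S(f^\star+C)$ lies in $\mathcal S_r$ and contains two local minimizers of $\bar f_r$ with different values.

(c) Given $0<r\le c/\sqrt F$, we have $f(K_r)-f^\star\ge c\,r^4F^2$.

## IV. Perturbations of a stabilizing gain

### A. Frequency-domain representation

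Fix $K\in\mathcal S$. We identify matrix-valued signals with their Fourier transforms, and write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the real $L_2$ inner product and norm. The Euclidean norm of a vector is $|\cdot|$. Define

$$\chi(t):=\mathrm e^{A_Kt}\Omega^{1/2},\qquad v:=E\chi,\qquad \nu:=\|v\|=\sqrt{\operatorname{trace}(EXE^T)},$$

$$G(\omega):=(\mathrm j\omega I-A_K)^{-1}B,\qquad H:=EG,\qquad M:=G^*QG+(I-KG)^*(I-KG).$$

Note that $\|\chi\|^2\le f(K)$. The Lyapunov equation for $P$ gives $G^*(Q+K^TK)G=G^*PB+B^TPG$. Hence

$$G^*G\preceq M=I-H-H^*. \tag{4}$$

At $K^\star$, this is Kalman's identity $M^\star=I$ [12], and it implies $\|G^\star(\omega)\|_2\le1$. In general, $\mu(\omega):=\|M(\omega)\|_2$ satisfies $\mu\le1+2\|E\|_2\sqrt\mu$. Therefore

$$\|G\|_2\le\sqrt\mu\le1+2\|E\|_2. \tag{5}$$

Apply $u=-Kx+w$ with the matrix initial condition $x(0)=\Omega^{1/2}$ and $w\in L_2[0,\infty)$. Then $x=\chi+Gw$. Integrating the derivative of $\operatorname{trace}(x^TPx)$ shows that the cost is

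$$J(w)=f(K)-2\langle v,w\rangle+\|w\|_M^2,\qquad \|w\|_M^2:=\langle w,Mw\rangle. \tag{6}$$

The optimal trajectory corresponds to $w^\star:=\Delta\chi^\star$. Since $w^\star$ minimizes the quadratic function $J$,

$$J(w)-f^\star=\|w-w^\star\|_M^2,\qquad g=\|w^\star\|_M^2=\langle v,w^\star\rangle. \tag{7}$$

If $\sup_\omega\|VG\|_2<1$, the small-gain theorem gives $K+V\in\mathcal S$. In that case $f(K+V)=J(w_V)$, where

$$w_V=-V(\chi+Gw_V)=-(I+VG)^{-1}V\chi. \tag{8}$$

The following estimate is a variant of the Lyapunov argument commonly used to bound stability radii; cf. [13].

*Lemma 2:* For any real matrix $Y$ with $n$ columns, any $\xi\in\mathbb C^m$, and any frequency,

$$|YG\xi|^2\le2\operatorname{trace}(YXY^T)\,|G\xi|\,|\xi|.$$

*Proof:* Let $W\succeq0$ solve $A_K^TW+WA_K+Y^TY=0$. Then $\|W\|_2\le\operatorname{trace}(W\Omega)=\operatorname{trace}(YXY^T)$. The vector $y=G\xi$ satisfies $A_Ky=\mathrm j\omega y-B\xi$. Thus

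$$|Yy|^2=-2\operatorname{Re}(y^*WA_Ky)=2\operatorname{Re}(y^*WB\xi)\le2\|W\|_2|y||\xi|.\qquad∎$$

### B. Stability radius

On $\mathcal S(a)$, Proposition 1 of [1] guarantees a stability radius of $1/(2a)$. In fact, the optimality gap alone suffices to bound this radius.

*Proposition 1:* If $K$ has gap $g$ and $\|V\|_2<\zeta(g):=1+g-\sqrt{g^2+2g}$, then $K+V\in\mathcal S$. For each $g\ge0$, no larger radius is valid for all normalized plants.

*Proof:* We have $G=G^\star(I-\Delta G)$. For a unit vector $\xi$, Lemma 2 and (2) give $|G\xi|\le1+\sqrt{2g|G\xi|}$. Solving this inequality yields $|G\xi|\le1/\zeta(g)$, and the small-gain theorem applies.

For $\dot x=u$ with $Q=\Omega=1$, we have $f(K)=(K+1/K)/2$. The gain $K=\zeta(g)$ has gap $g$ and lies at distance $\zeta(g)$ from the nonstabilizing gain $0$. ∎

### C. Gradient dominance and local convexity

Define the norm $\|Y\|_\star:=\|Y\chi^\star\|$ on gains. It satisfies $\|Y\|_\star\le\|Y\|_2\sqrt{f^\star}$.

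*Lemma 3:* Every $K\in\mathcal S$ satisfies $\|\Delta\|_\star\le\nu(2+8\nu^2)^2$ and $g\le\nu^2(2+8\nu^2)^2$.

*Proof:* For a unit vector $\xi$, let $t:=(\xi^*M\xi)^{1/2}\ge|G\xi|$. By (4) and Lemma 2, $1-t^2\le2\nu\sqrt{2t}$. If $t\le1$, this gives

$$1-2t\le(1-t^2)^2\le8\nu^2t .$$

Hence $M\succeq(2+8\nu^2)^{-2}I$. Now (7) implies $(2+8\nu^2)^{-2}\|w^\star\|^2\le g\le\nu\|w^\star\|$. Since $\|w^\star\|=\|\Delta\|_\star$, both claims follow. ∎

The next two lemmas are proved in Appendices B and C.

*Lemma 4:* Every $K\in\mathcal S$ satisfies $1+2\|E\|_2\le7(d+g)$. Moreover, $f^\star\ge\sqrt2-1$ and $d\le3f^\star$.

*Lemma 5:* The set $\{K\mid\|K-K^\star\|_\star\le1/25\}$ lies in $\mathcal S$. On this set, the third derivative of $f$ has norm at most $25$ with respect to $\|\cdot\|_\star$, and

$$\|Y\|_\star^2\le D^2f(K)[Y,Y]\le3\|Y\|_\star^2 .$$

## V. Smoothing below the threshold

### A. A descent direction for the averaged cost

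Instead of bounding $\nabla\bar f_r-\nabla f$, we test $\nabla\bar f_r$ against $E$. By isotropy, the leading term caused by smoothing has a favorable sign wherever $M$ is large, and this term absorbs the remainders.

*Proposition 2:* Let $K\in\mathcal S$ and $\eta:=r(1+2\|E\|_2)\le1/(32m)$. Then $K\in\mathcal S_r$ and

$$\tfrac12D\bar f_r(K)[E]\ge\tfrac34\nu^2-\tfrac14r^2f(K), \tag{9a}$$

$$f(K)-f^\star\le(1+\eta^2)(\bar f_r(K)-f^\star), \tag{9b}$$

$$\bar f_r(K)\le2f(K). \tag{9c}$$

*Proof:* By (5), $\|UG\|_2\le r\sqrt\mu\le\eta$, so $K\in\mathcal S_r$. Put $Z:=(I+UG)^{-1}$ and $w:=-U\chi$, so that $w_U=Zw$.

By (8), the derivative of $w_{U+tE}$ at $t=0$ is $-Z(v+HZw)$. Differentiating (6) therefore gives

$$\begin{aligned}\tfrac12Df(K+U)[E]&=\langle v-MZw,\,Z(v+HZw)\rangle\\&=\langle v,Zv\rangle+\langle v,(ZHZ-Z^*MZ)w\rangle-\langle w,Z^*MZHZw\rangle .\end{aligned}$$

At each frequency, $\|Z\|_2\le\frac{32}{31}$, $\|Z-I\|_2\le\frac{32}{31}r\sqrt\mu$, and $\|H\|_2\le\|E\|_2\sqrt\mu$. Consequently,

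$$\|Z-I\|_2\le\tfrac{32}{31}\eta,\qquad \|Z-I\|_2\|H\|_2\le\tfrac{32}{31}\eta\mu .$$

Replacing the factors $Z$ and $Z^*$ by $I$ one at a time yields

$$\|ZHZ-H\|_2\le4\eta\mu,\qquad\|Z^*MZ-M\|_2\le4\eta\mu,\qquad\|Z^*MZHZ-MH\|_2\le4\eta\mu^2 .$$

Using $8\nu\|\mu w\|\le4\nu^2+4\|\mu w\|^2$, we obtain

$$\tfrac12Df(K+U)[E]\ge(1-6\eta)\nu^2+\langle v,(H-M)w\rangle-\langle w,MHw\rangle-8\eta\|\mu w\|^2. \tag{10}$$

We now take expectations. The term linear in $w$ vanishes. The entries of $U$ are uncorrelated and have equal variances, so $\mathbb E[w(\omega)w(\omega)^*]=q(\omega)I$ for a scalar $q\ge0$, and

$$\frac1{2\pi}\int mq\,\mathrm d\omega=\mathbb E\|w\|^2\le r^2f(K).$$

Identity (4) and the inequality $x^2-x\ge(x^2-1)/2$ give

$$-\operatorname{Re}\operatorname{trace}(MH)=\tfrac12\operatorname{trace}(M^2-M)\ge\tfrac14(\mu^2-m).$$

The expectation of the last two terms in (10) is thus at least

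$$\frac1{2\pi}\int q\left(\frac{\mu^2-m}{4}-8\eta m\mu^2\right)\mathrm d\omega\ge-\frac14r^2f(K).$$

This proves (9a).

For (9b), let $w_\pm:=w_{\pm U}$ and $z_\pm:=w_\pm-w^\star$. By (8), $w_++w_-=-UG(w_+-w_-)$. Hence (4) and (5) give $\|w_++w_-\|_M\le\eta\|z_+-z_-\|_M$, and

$$2\|w^\star\|_M\le\|z_++z_-\|_M+\eta\|z_+-z_-\|_M .$$

The Cauchy–Schwarz inequality, the parallelogram law, and (7) imply

$$4g\le2(1+\eta^2)\big(f(K+U)+f(K-U)-2f^\star\big).$$

Taking expectations proves (9b).

Finally, $\sqrt{J}$ is the $L_2$ norm of $(Q^{1/2}x,u)$. The triangle inequality gives

$$\sqrt{f(K+U)}\le\sqrt{f(K)}+\|w_U\|_M\le\frac{\sqrt{f(K)}}{1-\eta},$$

which proves (9c). ∎

### B. Proof of Theorem 2

Let $a':=2a-f^\star$. By Lemma 4 and (3), every $K\in\mathcal S(a')$ has $\eta\le14r\ell(a)\le1/(32m)$. Proposition 2 therefore applies throughout $\mathcal S(a')$, which proves (a).

Since $d\ge1$, we have $a'\le\ell(a)^2$. At a stationary point of $\bar f_r$ in $\mathcal S(a')$, inequality (9a) gives $\nu\le r\sqrt{a'}\le1/500$. By Lemma 3, this point lies in the ellipsoid

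$$\mathcal E:=\{K\mid\|K-K^\star\|_\star\le1/50\}.$$

We also have $\|U\|_\star\le r\sqrt{f^\star}\le1/500$. Lemma 5 shows that $\mathcal E\subset\mathcal S_r$ and that $\bar f_r$ is $1$-strongly convex on $\mathcal E$ in the norm $\|\cdot\|_\star$. Let $K_r$ be its minimizer on $\mathcal E$. No other point of $\mathcal S(a')$ can be stationary.

Because $Df(K^\star)=0$ and $\mathbb EU=0$, Taylor's theorem and Lemma 5 give

$$|D\bar f_r(K^\star)[Y]|\le\tfrac{25}2r^2f^\star\|Y\|_\star .$$

Strong convexity yields $\|K_r-K^\star\|_\star\le\frac{25}2r^2f^\star<1/50$. Thus $K_r$ is interior to $\mathcal E$ and

$$f(K_r)-f^\star\le\tfrac32\|K_r-K^\star\|_\star^2\le256\,r^4(f^\star)^2 .$$

This proves (b).

On $\partial\mathcal S(a')$, we have $f=a'$, so (9b) gives $\bar f_r>a$. Hence $\mathcal S(a')$ traps the gain $K^0$ in (c). By Lemma 1, all limit points of (AG) are stationary, so the iterates converge to $K_r$. For small $\alpha$, the rate is linear because the Hessian at $K_r$ is positive definite. The last assertion in (c) follows from (9c). ∎

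## VI. Smoothing above the threshold

### A. The effect of a lightly damped mode

Our examples append an oscillator to a controllable single-input system:

$$\dot y=A_1y+bu,\qquad \dot z=\begin{bmatrix}-\sigma&\omega_0\\-\omega_0&-\sigma\end{bmatrix}z,\qquad u=-K_yy-hz. \tag{11}$$

We take $Q=\Omega=I$ and $R=1$. The optimal gain ignores $z$, but a randomly perturbed gain injects $z$ into the input. The averaged cost therefore rewards rejection of a disturbance that is absent from the original problem.

Let $f_1(K_y)$ and $M_1(K_y,\omega)$ be the functions $f$ and $M$ of the $y$-subsystem. Initial states with $z(0)=0$ contribute $f_1$ to the cost. The two unit initial states of the oscillator contribute $1/\sigma$ through $|z|^2$. They also produce inputs $w=-hz$ with total spectral density

$$\frac{|h|^2}{2}\left(\frac1{\sigma^2+(\omega-\omega_0)^2}+\frac1{\sigma^2+(\omega+\omega_0)^2}\right).$$

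Since $M_1$ is even in $\omega$, it follows that

$$f(K_y,h)=f_1(K_y)+\frac1\sigma+\frac{|h|^2}{2\sigma}\Pi(K_y),\qquad \Pi(K_y):=\frac1\pi\int_{\mathbb R}\frac{\sigma M_1(K_y,\omega)}{\sigma^2+(\omega-\omega_0)^2}\,\mathrm d\omega. \tag{12}$$

Write $U=(U_y,U_z)$. The distribution of $U$ is invariant under $U_z\mapsto-U_z$, and $\mathbb E|U_z|^2=2r^2/(n+2)$. Thus

$$\bar f_r(K_y,h)=\frac1\sigma+\mathbb Ef_1(K_y+U_y)+\frac1{2\sigma}\mathbb E\big[(|h|^2+|U_z|^2)\,\Pi(K_y+U_y)\big]. \tag{13}$$

System (11) is not yet controllable or normalized. After fixing all other parameters, we add $\beta u$ to the equation for $z_1$. In both examples, the two diagonal blocks have disjoint spectra, so every $\beta\ne0$ gives controllability. The cost is jointly smooth in the gain and $\beta$ at stabilizing gains, and $f^\star$ is continuous in $\beta$. Strict inequalities on compact sets of stabilizing gains therefore persist for small $\beta$. We then rescale time to obtain (1), which multiplies all costs by one common factor.

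### B. Proof of Theorem 1

Let $L$ be large and set

$$A_1=\begin{bmatrix}-\lambda&1/L\\-L&0\end{bmatrix},\qquad b=\begin{bmatrix}0\\1\end{bmatrix},\qquad \lambda=\frac\delta4,$$

$$\kappa_0=1+\frac1{2\lambda^2},\qquad\Lambda=\kappa_0L,\qquad\omega_0=100\Lambda,\qquad\sigma=\frac{\delta^2}{540\Lambda}.$$

All asymptotic statements refer to $L\to\infty$ with $\delta$ fixed.

*1) The nominal cost:* For $K_y=[\,k_1\ \ k_2\,]$, put $\kappa:=1+k_1/L$. The closed-loop polynomial of the $y$-subsystem is

$$p(s)=s^2+p_1s+p_0,\qquad p_1=k_2+\lambda,\qquad p_0=\lambda k_2+\kappa .$$

From its two unit initial states, the Laplace transforms of $(y_1,y_2,u)$ are

$$\frac{\big(s+k_2,\ -L\kappa,\ L(1-\kappa)s+Lk_2\big)}{p(s)},\qquad\frac{\big(1/L,\ s+\lambda,\ 1-p_0-k_2s\big)}{p(s)} .$$

For $p_0,p_1>0$, the squared $L_2$ norm of $(b_1s+b_0)/p$ is $b_1^2/(2p_1)+b_0^2/(2p_0p_1)$. Therefore

$$2f_1=\frac{2+L^2(1-\kappa)^2+k_2^2}{p_1}+\frac{(1+L^2)k_2^2+L^2\kappa^2+L^{-2}+\lambda^2+(1-p_0)^2}{p_0p_1}. \tag{14}$$

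Taking $k_1=0$, $k_2=1$, and $h=0$ shows that

$$f^\star\le L^2+O(L). \tag{15}$$

Introduce affine coordinates $(\rho,\theta)$ by $k_2=\Lambda\rho$ and $k_1=\Lambda(1+\theta)-L$, so that $\kappa=\kappa_0(1+\theta)$. The estimates below are uniform for $(\rho,\theta,h)$ in compact subsets of $\{\rho>0\}$. Such gains are stabilizing for large $L$, and

$$\frac{k_2^2}{p_0p_1}=\frac1\lambda-\frac{1+\kappa/\lambda^2}{k_2}+O(L^{-2}).$$

Substitution in (14) gives

$$f_1=\frac{L^2}{2\lambda}+\frac{k_2}2+\frac{L^2(\kappa^2-2\kappa_0\kappa)}{2k_2}+O(1)=\frac{L^2}{2\lambda}+\frac\Lambda2\left(\rho+\frac{\theta^2-1}\rho\right)+O(1). \tag{16}$$

*2) The averaged cost:* The transfer function from $w$ to $(y_1,y_2,u)$ is $(1/L,\ s+\lambda,\ s^2+\lambda s+1)/p$. Hence

$$M_1=\frac{L^{-2}+\lambda^2+\omega^2+(1-\omega^2)^2+\lambda^2\omega^2}{\omega^4+(k_2^2+\lambda^2-2\kappa)\omega^2+p_0^2}.$$

For large $L$, the denominator is at least $(1+\omega^2)^2$, so $M_1$ is uniformly bounded. On $|\omega-\omega_0|\le1$, it converges uniformly to $10^4/(\rho^2+10^4)$. The kernel in (12) has total mass one and mass $O(\sigma)$ outside this interval. Thus $\Pi$ has the same limit.

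A bounded perturbation of $K_y$ changes $(\rho,\theta)$ by $O(1/L)$. By (13) and (16), uniformly in $r\in[\delta,1/2]$,

$$\bar f_r=\frac{L^2}{2\lambda}+\frac1\sigma+\Lambda\big(\psi_r(\rho,\theta,h)+o(1)\big), \tag{17}$$

where

$$\psi_r(\rho,\theta,h):=\frac\rho2+\frac{\theta^2-1}{2\rho}+\frac{90(r^2+3|h|^2)}{\delta^2}\,\frac{10^4}{\rho^2+10^4}.$$

*3) The trap:* Let $K^0$ have coordinates $(90,0,0)$, and let

$$\mathcal T:=\{\rho\ge30,\ \ \rho^2+\theta^2+|h|^2\le D^2\}.$$

On the face $\rho=30$, every $r\ge\delta$ satisfies

$$\psi_r(30,\theta,h)-\psi_r(90,0,0)\ge-30-\frac1{60}+90\left(\frac{100}{109}-\frac{100}{181}\right)>2 .$$

The function $\psi_r$ increases with $r$, and $\psi_\delta$ is coercive on $\{\rho\ge30\}$. We may therefore fix $D>90$, independently of $L$, such that $\psi_\delta\ge\psi_{1/2}(90,0,0)+2$ on the spherical part of $\partial\mathcal T$. By (17), for large $L$, the set $\mathcal T$ traps $K^0$ for all $r\in[\delta,1/2]$.

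By (12) and (16), all gains within distance $1/\delta$ of $\mathcal T$ are stabilizing and have cost $2L^2/\delta+O(L)$. Together with (15), this proves (a) with strict inequalities. We now make the plant controllable and normalized as in Section VI-A.

For the resulting plant and $r\le1/2$, equations (6) and (8) at $K^\star$ give

$$f(K^\star+U)-f^\star=\|(I+UG^\star)^{-1}U\chi^\star\|^2\le\frac{r^2f^\star}{(1-r)^2}\le4r^2f^\star .$$

This completes the proof of (b). ∎

### C. Proof of Theorem 3

In (11), take $A_1=0$, $b=1$, $\omega_0=100$, and $\sigma\le1$. For the scalar gain $K_y=\rho>0$,

$$f_1(\rho)=\frac12\left(\rho+\frac1\rho\right),\qquad M_1(\rho,\omega)=\frac{1+\omega^2}{\rho^2+\omega^2}.$$

The optimal cost is $1+1/\sigma$. Dividing $(A,B)$ by $101$ normalizes the plant, so we choose $\sigma$ such that $F=101(1+1/\sigma)$. Costs below are computed before this rescaling unless stated otherwise.

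*1) Loss of stability:* Take $\rho=\min\{1,51/\gamma\}$ and $h=0$. The rescaled gap is $101(1-\rho)^2/(2\rho)<\gamma$. For $C>51$, the ball of radius $C/\gamma$ around this gain contains a gain with a positive closed-loop eigenvalue. Both properties persist for small $\beta$, which proves (a).

*2) Two local minima:* Take $r^2=450\sigma$, so that $r^2F$ is bounded by an absolute constant. As $F\to\infty$, (13) gives

$$\bar f_r(\rho,h)-\frac1\sigma=\varphi(\rho)+225\,\frac{|h|^2}{r^2}\,\frac{10001}{\rho^2+10^4}+o(1),\qquad\varphi(\rho):=f_1(\rho)+\frac{90\cdot10001}{\rho^2+10^4},$$

uniformly for $\rho\in[1/2,150]$ and $|h|\le r$. Direct evaluation shows that

$$\varphi(1)=91,\quad\varphi(\tfrac12),\varphi(2)>91.2,\qquad\varphi(90)<95,\quad\varphi(30),\varphi(150)>97 .$$

Also, $\rho^2+10^4\ge200\rho$ implies

$$\varphi(\rho)-91=\frac{(\rho-1)^2}{2\rho}-\frac{90(\rho^2-1)}{\rho^2+10^4}\ge\frac\rho{20}-1. \tag{18}$$

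On $|h|=r$, the term containing $h$ exceeds $60$. For large $F$, it follows that $[1/2,2]\times\{|h|\le r\}$ traps $(1,0)$ and $[30,150]\times\{|h|\le r\}$ traps $(90,0)$. By (18), the minimum over the second set is strictly larger than the minimum over the first.

By (12), the gaps on both sets are bounded by an absolute constant. After rescaling, both sets thus lie in $\mathcal S(f^\star+C)$ for a suitable $C$. Since $r\to0$, Proposition 1 gives $\mathcal S(f^\star+C)\subset\mathcal S_r$ for large $F$. These conclusions persist for small $\beta$, which proves (b).

*3) Bias:* Let $r\le c/\sqrt F$ with $c$ small. Theorem 2 applies to the rescaled plant with $a=f^\star+1$, and $K_r=(\rho,h)$ has rescaled gap at most $1/2$. In particular, $\rho\in[1/2,2]$. We may also assume that $r\le1/4$.

The derivative $\partial_\rho M_1=-2\rho(1+\omega^2)/(\rho^2+\omega^2)^2$ is negative, and the kernel in (12) has mass at least $1/2$ on $[99,101]$. Hence $\Pi'\le-c_1$ on $[1/4,4]$ for an absolute constant $c_1>0$. Concavity of $f_1'$ gives $f_1'(x)\le x-1$. Differentiating (13), we obtain

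$$0=\partial_\rho\bar f_r(K_r)\le\rho-1-\frac{c_1r^2}{5\sigma}.$$

The gap of $K_r$ is therefore at least

$$\frac{(\rho-1)^2}{2\rho}\ge\frac{c_1^2r^4}{100\,\sigma^2},$$

and $1/\sigma\ge F/202$. By the implicit function theorem and the uniqueness in Theorem 2, $K_r$ depends continuously on $\beta$. Decreasing $c$ if necessary proves (c). ∎

## VII. Concluding remarks

Keeping all sampled gains well inside the stabilizing set does not ensure that random search finds the optimal regulator. Random perturbations feed lightly damped modes into the input, and the resulting averaged cost can have arbitrarily poor local minima. For normalized single-input plants with identity weights, the worst-case radius that preserves stability and excludes spurious stationary points on $\mathcal S(a)$ is of order $1/(\sqrt{f^\star}+a-f^\star)$, once $f^\star$ and $a-f^\star$ exceed absolute constants.

We do not know whether the factor $m$ in (3) is necessary. In addition, the plant in Theorem 1 depends on $\delta$ and has widely separated time scales. Whether one fixed plant can have spurious minima for arbitrarily small radii remains open.

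## Appendix

### A. Proof of Lemma 1

A minimizer of $\bar f_r$ over $\mathcal T$ cannot lie on the boundary, which gives the first claim.

The compact set $\mathcal C:=\{K\in\mathcal T\mid\bar f_r(K)\le\bar f_r(K^0)\}$ has positive distance from $\partial\mathcal T$. The gradient and Hessian of $\bar f_r$ are bounded on $\mathcal T$. For small $\alpha$, the segment traversed by a step of (AG) from $K\in\mathcal C$ therefore lies in $\mathcal T$, and the step decreases $\bar f_r$ by at least $\frac\alpha2\|\nabla\bar f_r(K)\|_F^2$. Hence the iterates stay in $\mathcal C$ and the gradients tend to zero.

For $U_i$ uniform on the sphere, $\nabla\bar f_r(K)=(mn/r^2)\,\mathbb E[f(K+U_i)U_i]$ on $\mathcal S_r$ [6, Lemma 2.1]. On $\mathcal T$, the summands in (RS) are bounded uniformly in $\tau$. The expected truncated costs converge uniformly to $f$ on compact subsets of $\mathcal S$, by Dini's theorem. Thus the mean-square error of the gradient estimate tends to zero uniformly on $\mathcal T$ as $N,\tau\to\infty$. Continuity of $\nabla\bar f_r$ and induction on $k$ complete the proof. ∎

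### B. Proof of Lemma 4

The Riccati equation reads $(K^\star)^TK^\star=Q+A^TP^\star+P^\star A$, and $\|P^\star\|_2\le f^\star$. Hence $\|K^\star\|_2^2\le2d^2$ and $\|A_K\|_2\le3d+\|\Delta\|_2$.

Testing the Lyapunov equation for $X$ against an eigenvector gives $\lambda_{\min}(X)\ge1/(2\|A_K\|_2)$. By (2),

$$\|\Delta\|_2^2\le2g\,(3d+\|\Delta\|_2),$$

so $\|\Delta\|_2\le g+\sqrt{g^2+6gd}\le2g+3d$. Since $E=\Delta-B^T(P-P^\star)$ and $\|P-P^\star\|_2\le g$, we obtain $\|E\|_2\le3(d+g)$. The first claim follows from $d\ge1$.

The Riccati equation also gives $1\le\|Q\|_2\le(f^\star)^2+2f^\star$. Thus $f^\star\ge\sqrt2-1$ and $d^2\le(f^\star)^2+3f^\star\le9(f^\star)^2$. ∎

### C. Proof of Lemma 5

Lemma 2 at $K^\star$ gives $\|YG^\star(\omega)\|_2\le\sqrt2\|Y\|_\star$ for every gain $Y$. If $\|\Delta\|_\star<1/\sqrt2$, then $K^\star+\Delta$ is stabilizing, and (6) and (8) yield

$$f(K^\star+\Delta)-f^\star=\sum_{i,l\ge0}\big\langle(-\Delta G^\star)^i\Delta\chi^\star,\ (-\Delta G^\star)^l\Delta\chi^\star\big\rangle .$$

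The $(i,l)$ term is the diagonal of an $(i+l+2)$-linear form whose norm with respect to $\|\cdot\|_\star$ is at most $2^{(i+l)/2}$. The series is therefore majorized by $\phi(t)=t^2/(1-\sqrt2t)^2$. For $t=\|\Delta\|_\star\le1/25$, termwise differentiation bounds the norm of $D^3f$ by

$$\phi'''(t)=\frac{12\sqrt2\,(1+\sqrt2t)}{(1-\sqrt2t)^5}<25 .$$

Since $D^2f(K^\star)[Y,Y]=2\|Y\|_\star^2$, integration along the segment from $K^\star$ gives the Hessian bounds. ∎

## References

[1] H. Mohammadi, M. Soltanolkotabi, and M. R. Jovanović, "Random search for learning the linear quadratic regulator," in *Proc. American Control Conference*, 2020.

[2] M. Fazel, R. Ge, S. M. Kakade, and M. Mesbahi, "Global convergence of policy gradient methods for the linear quadratic regulator," in *Proc. Int. Conf. Machine Learning*, 2018, pp. 1467–1476.

[3] H. Mohammadi, A. Zare, M. Soltanolkotabi, and M. R. Jovanović, "Convergence and sample complexity of gradient methods for the model-free linear quadratic regulator problem," *IEEE Trans. Automat. Control*, vol. 67, 2022; also arXiv:1912.11899.

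[4] D. Malik, A. Pananjady, K. Bhatia, K. Khamaru, P. L. Bartlett, and M. J. Wainwright, "Derivative-free methods for policy optimization: Guarantees for linear quadratic systems," *J. Mach. Learn. Res.*, vol. 21, 2020; also arXiv:1812.08305.

[5] Y. Li and C. Xie, "(Cheap) stochastic policy gradient converges with high probability for linear quadratic regulator," 2026, arXiv:2609.19712.

[6] A. Flaxman, A. Kalai, and B. McMahan, "Online convex optimization in the bandit setting: gradient descent without a gradient," in *Proc. ACM-SIAM Symp. Discrete Algorithms*, 2005, pp. 385–394.

[7] J. C. Spall, "Multivariate stochastic approximation using a simultaneous perturbation gradient approximation," *IEEE Trans. Automat. Control*, vol. 37, no. 3, pp. 332–341, 1992.

[8] L. M. Lifshitz and S. M. Pizer, "A multiresolution hierarchical approach to image segmentation based on intensity extrema," *IEEE Trans. Pattern Anal. Mach. Intell.*, vol. 12, no. 6, pp. 529–540, 1990.

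[9] T. Fujinami, B. D. Lee, N. Matni, and G. J. Pappas, "Policy gradient for LQR with domain randomization," 2025, arXiv:2503.24371.

[10] S. Shakeri, P. Baranyi, and M. Mesbahi, "Hidden star-convexity in policy optimization for gain-scheduled LQR: Extended version," 2026, arXiv:2608.02493.

[11] B. D. O. Anderson and J. B. Moore, *Optimal Control: Linear Quadratic Methods*. Prentice Hall, 1990.

[12] R. E. Kalman, "When is a linear control system optimal?" *J. Basic Eng.*, vol. 86, pp. 51–60, 1964.

[13] G. Hewer and C. Kenney, "The sensitivity of the stable Lyapunov equation," *SIAM J. Control Optim.*, vol. 26, no. 2, pp. 321–344, 1988.
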